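# A short proof of the order conditions for the invariant measure of ergodic SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdulle, Vilmart and Zygalakis gave conditions under which an ergodic integrator approximates the invariant measure of a stochastic differential equation with order $r$, whatever its weak order, and they identified the leading error term. We give a short proof of their theorem under the original hypotheses: a smooth equation on the torus that converges exponentially to equilibrium in every $\mathcal C^k$ norm, and a consistent integrator with a weak Taylor expansion. One identity expresses the error for a test function through $h$ times the errors for other test functions, so the trivial bound improves itself up to order $r$. No backward error analysis, corrected density or approximate inverse is needed. We also recover the construction of high order methods by modified equations when the invariant density is smooth and positive. The main proof extends to dissipative, uniformly elliptic equations in $\mathbb R^d$ with regular coefficients, provided the numerical invariant measures have moments bounded uniformly in the stepsize.

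*Keywords:* stochastic differential equations, invariant measure, order conditions, Poisson equation, ergodicity.

*AMS subject classification:* 65C30, 60H35, 37M25

## 1 Introduction

Let $X(t)$ solve the Itô stochastic differential equation (SDE)

$$dX(t)=f(X(t))\,dt+g(X(t))\,dW(t),\qquad X(0)=X_0, \tag{1}$$

with smooth coefficients, a standard Wiener process $W$ and deterministic $X_0$. The state space is the torus $\mathbb T^d$ until Section 4. Suppose that (1) has a unique invariant probability measure $\mu$, with density $\rho_\infty$, and write $\mu(\phi)=\int\phi\,d\mu$. Such averages are computed with an integrator

$$X_{n+1}=\Psi(X_n,h,\xi_n), \tag{2}$$

where $h$ is the stepsize and the $\xi_n$ are independent and identically distributed.

The integrator is *ergodic* if it has a unique invariant probability measure $\mu^h$ and if, for every initial point and smooth $\phi$, the time averages of $\phi(X_n)$ converge almost surely to $\mu^h(\phi)$. Its error is then

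$$e(\phi,h):=\lim_{N\to\infty}\frac1{N+1}\sum_{n=0}^N\phi(X_n)-\mu(\phi)=\mu^h(\phi)-\mu(\phi). \tag{3}$$

It has *order $r$ for the invariant measure* if $e(\phi,h)=\mathcal O(h^r)$ as $h\to0$ for every smooth $\phi$. Constants in $\mathcal O(\cdot)$ may always depend on the test function.

Talay [11] and Talay and Tubaro [12] estimated and expanded this error for classical schemes. The main theorem of Abdulle, Vilmart and Zygalakis [1, Thm. 3.2] states that order $r$ follows from $r-1$ conditions on the weak Taylor expansion of (2), even if the weak order is only one. Their proof rests on the backward error analysis of Debussche and Faou [4]. That analysis constructs a modified generator, a hierarchy of Kolmogorov equations and a hierarchy of corrected densities, and then proves long time estimates for them. The extensions to manifolds in [5] and, recently, in [3] also build on [4].

The shortest earlier argument that we know for general $r$ is that of Leimkuhler, Matthews and Stoltz [6], presented in a general form in [7]. It starts from the invariance of $\mu^h$ and makes two constructions. First, an adjoint Poisson equation yields a corrected density, which is compared with $\mu^h$ on the range of the discrete generator. Second, a truncated Neumann series yields an approximate inverse of that generator, which carries the comparison over to arbitrary test functions.

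The proof below needs neither construction. Its tools are known. The use of the Poisson equation of (1) to estimate (3) is due to Mattingly, Stuart and Tretyakov [8], who point out its analogy with Stein's method; for finite Markov chains the idea is found in Schweitzer's perturbation formula [10]. Reusing an error bound to identify a leading error term is the idea behind the Talay–Tubaro expansion, see [12] and [8, Sect. 5.3]. Iterated Poisson equations give expansions for the Euler scheme in [9]. Closest to our purpose, Bréhier, Busnot Laurent, Debussche and Vilmart [2] use the Poisson equation in their analysis of methods of orders one and two for SPDEs, and we claim no new idea for these orders.

Our contribution is to arrange these tools so that the error (3) appears on both sides of one identity, equation (11) below. The theorem then follows for every $r$ by an induction on the order, made for all test functions at once.

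Section 2 fixes the assumptions. Section 3 proves the main theorem and its converse, and deduces the second result of [1], on modified equations. Section 4 treats $\mathbb R^d$, and Section 5 illustrates the identity on a linear problem.

## 2 Preliminaries

The two assumptions of this section are those of [1, Thm. 3.2].

### 2.1 Setting

Let $\mathcal L=f\cdot\nabla+\frac12gg^T:\nabla^2$ be the generator of (1). For smooth $f,g,\phi$, the function $u(x,t)=\mathbb E(\phi(X(t))\mid X_0=x)$ is smooth and solves the backward Kolmogorov equation

$$\partial_tu=\mathcal Lu,\qquad u(\cdot,0)=\phi. \tag{4}$$

**Assumption 2.1.** *The coefficients $f,g$ are $\mathcal C^\infty$ on $\mathbb T^d$, the generator is elliptic or hypoelliptic, and the invariant measure is unique. There are $\lambda>0$ and, for each integer $k\ge0$, constants $C_k,\kappa_k$ such that, for all smooth $\phi$ and $t\ge0$,*

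$$\|u(\cdot,t)-\mu(\phi)\|_{\mathcal C^k}\le C_k(1+t^{\kappa_k})e^{-\lambda t}\|\phi\|_{\mathcal C^k}. \tag{5}$$

### 2.2 Weak Taylor expansion of the integrator

Write $P_h\phi(x)=\mathbb E(\phi(X_1)\mid X_0=x)$. Invariance of $\mu^h$ means that $\mu^h(P_h\phi)=\mu^h(\phi)$.

**Assumption 2.2.** *There are linear differential operators $A_0=\mathcal L,A_1,A_2,\dots$ with smooth coefficients such that, for each smooth $\phi$ and each $l\ge0$,*

$$P_h\phi=\phi+\sum_{j=0}^lh^{j+1}A_j\phi+\mathcal O(h^{l+2})\qquad\text{uniformly on }\mathbb T^d. \tag{6}$$

Since $P_h1=1$, every $A_j$ vanishes on constants. Adjoints are taken with respect to Lebesgue measure, so that $\int\phi\,A_j^*\rho_\infty\,dx=\mu(A_j\phi)$. In particular, $A_j^*\rho_\infty=0$ says that $\mu(A_j\phi)=0$ for every smooth $\phi$.

## 3 Main results: order conditions for the invariant measure

### 3.1 A direct proof of the characterization

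**Theorem 3.1** ([1, Thm. 3.2]). *Let the SDE (1) on $\mathbb T^d$ satisfy Assumption 2.1, and let (2) be an ergodic integrator satisfying Assumption 2.2. Let $r\ge1$ and suppose that*

$$A_j^*\rho_\infty=0,\qquad j=1,\dots,r-1. \tag{7}$$

*Then the integrator has order $r$ for the invariant measure. Moreover, for every $\phi\in\mathcal C^\infty(\mathbb T^d,\mathbb R)$, with $u$ the solution of (4),*

$$e(\phi,h)=h^r\int_0^\infty\!\!\int_{\mathbb T^d}u(x,t)\,A_r^*\rho_\infty(x)\,dx\,dt+\mathcal O(h^{r+1}). \tag{8}$$

*Proof.* Given a smooth $\phi$, set $\psi=\int_0^\infty(u(\cdot,t)-\mu(\phi))\,dt$. By (5) the integral converges in every $\mathcal C^k$. Hence $\psi$ is smooth, and (4) gives

$$\mathcal L\psi=\int_0^\infty\partial_tu\,dt=\mu(\phi)-\phi. \tag{9}$$

Apply (6) to $\psi$ with $l=r$ and integrate against $\mu^h$. The terms $\mu^h(P_h\psi)$ and $\mu^h(\psi)$ cancel, and division by $h$ leaves

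$$\sum_{j=0}^rh^j\mu^h(A_j\psi)=\mathcal O(h^{r+1}). \tag{10}$$

By (9), the term $j=0$ equals $-e(\phi,h)$. In the other terms write $\mu^h(A_j\psi)=\mu(A_j\psi)+e(A_j\psi,h)$ and use (7). This gives

$$\boxed{\;e(\phi,h)=h^r\mu(A_r\psi)+\sum_{j=1}^rh^j\,e(A_j\psi,h)+\mathcal O(h^{r+1}).\;} \tag{11}$$

The functions $A_j\psi$ are smooth and independent of $h$. So if the integrator has order $q$, the sum in (11) is $\mathcal O(h^{q+1})$. As $\phi$ is arbitrary, order $q<r$ therefore implies order $q+1$. Order $0$ holds because $|e(\phi,h)|\le2\|\phi\|_\infty$, and so the integrator has order $r$.

The sum in (11) is now $\mathcal O(h^{r+1})$. This proves (8), since $A_r1=0$ gives $\mu(A_r\psi)=\int_0^\infty\mu(A_ru(\cdot,t))\,dt$. $\square$

**Remark 3.2.** For a given $\phi$, each step of the induction uses the previous bound for only $r$ fixed functions. No uniformity with respect to the test function is required, and there is no need to count derivatives. Ergodicity enters only through (3), so the proof also applies to $\mu^h(\phi)-\mu(\phi)$ for any family of invariant probability measures of (2).

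The converse also follows from (10). We shall use it in the next subsection.

**Proposition 3.3.** *Under Assumptions 2.1 and 2.2, an ergodic integrator of order $r\ge1$ for the invariant measure satisfies (7).*

*Proof.* The derivation of (10) is valid for every smooth $\psi$ and does not use (7). Replacing $\mu^h$ by $\mu$ in (10) costs $\mathcal O(h^r)$, so $\sum_{j=0}^{r-1}h^j\mu(A_j\psi)=\mathcal O(h^r)$. A polynomial of degree less than $r$ with this property is zero. $\square$

### 3.2 High order methods from modified equations

We now apply the integrator with other drifts $\tilde f$, keeping $g$ fixed. As in [1], Assumption 2.2 is then understood as a property of the method for all smooth drifts. Precisely:

- the coefficients of $A_j=A_j(\tilde f)$ are smooth functions of $\tilde f$, $g$ and finitely many of their derivatives;
- $A_0(\tilde f)=\tilde f\cdot\nabla+\frac12gg^T:\nabla^2$;
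- the remainder in (6) is uniform for $\tilde f$ in bounded subsets of $\mathcal C^\infty$.

The last point is implicit in [1], where a drift depending on $h$ is substituted into the expansion.

**Theorem 3.4** ([1, Thm. 3.5]). *Let Assumption 2.1 hold with $\rho_\infty$ smooth and positive. Let (2) be an ergodic integrator of order $p\ge1$ for the invariant measure, satisfying Assumption 2.2 in the above sense. For every $m\ge1$ there are smooth vector fields $f_p,\dots,f_{p+m-1}$ such that the integrator applied with the drift*

$$f_h=f+h^pf_p+\dots+h^{p+m-1}f_{p+m-1}$$

*satisfies (7) with $r=p+m$. If this modified integrator is ergodic, it has order $p+m$ for the invariant measure of (1).*

The construction is the integration by parts of [1], written with adjoints.

*Proof.* For any choice of the fields, Taylor expansion in $h$ shows that the modified integrator satisfies Assumption 2.2. Its $k$-th operator $\tilde A_k$ is the coefficient of $h^k$ in $\sum_jh^jA_j(f_h)$. For $k<p$ we have $\tilde A_k=A_k(f)$, so Proposition 3.3 gives the conditions with $1\le k<p$. For $p\le k<p+m$,

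$$\tilde A_k=f_k\cdot\nabla+B_k,$$

where the differential operator $B_k$ involves only $f$, $g$ and the fields $f_i$ with $i<k$. Since $B_k1=\tilde A_k1=0$, we can write $B_k=\sum_{i=1}^dB_{k,i}\,\partial_i$ with differential operators $B_{k,i}$. For $k=p,p+1,\dots$ in turn, define the components of $f_k$ by

$$f_{k,i}=-\rho_\infty^{-1}B_{k,i}^*\rho_\infty .$$

Then, for all smooth $\psi$,

$$\mu(\tilde A_k\psi)=\sum_{i=1}^d\int_{\mathbb T^d}\partial_i\psi\,\big(f_{k,i}\,\rho_\infty+B_{k,i}^*\rho_\infty\big)\,dx=0 .$$

Thus (7) holds with $r=p+m$, and Theorem 3.1 applies. $\square$

## 4 Extension to $\mathbb R^d$

In [1, Thm. 4.9], Theorem 3.1 is stated in $\mathbb R^d$ for Brownian dynamics, where $f=-\nabla V$ and $g=\sigma I$. The proof above does not need this gradient structure. It does need a uniform moment bound, which turns out to be necessary.

### 4.1 Assumptions

Test functions, also in the definitions of ergodicity and order, now belong to the space $\mathcal C_P^\infty$ of smooth functions that grow at most polynomially together with each derivative. As in [1], ergodicity includes that $\mu^h$ has finite moments of all orders.

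**Assumption 4.1.** *The coefficients $f,g$ are smooth with bounded derivatives of every positive order, $g$ is bounded, and $gg^T$ is uniformly positive definite. There are $\beta,C>0$ with $x^Tf(x)\le-\beta|x|^2+C$ for all $x$.*

This is [1, Assumption 4.4]. The role of hypothesis (5) is taken by a classical result of Talay [11] on the exact dynamics. Under Assumption 4.1, the SDE has a unique invariant measure $\mu$, with finite moments of all orders. Moreover, for every $\phi\in\mathcal C_P^\infty$ and multi-index $\alpha$ there are $C,s,\lambda>0$ such that

$$|\partial_x^\alpha(u(x,t)-\mu(\phi))|\le C(1+|x|^s)e^{-\lambda t},\qquad x\in\mathbb R^d,\ t\ge0. \tag{12}$$

(The case $\alpha=0$ follows from $|\alpha|=1$ by integrating $u(x,t)-u(y,t)$ against $\mu(dy)$.)

**Assumption 4.2.** *The expansion (6) holds for $\phi\in\mathcal C_P^\infty$, with $A_0=\mathcal L$, with the coefficients of all $A_j$ in $\mathcal C_P^\infty$, and with remainder bounded by $Ch^{l+2}(1+|x|^s)$ for small $h$. The constants $C,s$ may depend on $\phi$ and $l$.*

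### 4.2 Order conditions in $\mathbb R^d$

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, an ergodic integrator has order $r\ge1$ for the invariant measure if and only if it satisfies (7) and*

$$\limsup_{h\to0}\mu^h(|x|^{2n})<\infty\qquad\text{for all integers }n\ge1. \tag{13}$$

*In that case (8) holds, with $\mathbb R^d$ in place of $\mathbb T^d$, for every $\phi\in\mathcal C_P^\infty$.*

*Proof.* Assume (7) and (13), and follow the proof of Theorem 3.1. By (12), $\psi$ belongs to $\mathcal C_P^\infty$ and satisfies (9). The functions $A_j\psi$ then belong to $\mathcal C_P^\infty$ as well. By (13), the remainder in (6) with $l=r$ has $\mu^h$-integral $\mathcal O(h^{r+2})$, which gives (10) and (11). Also by (13), the integrator has order $0$, and the induction is unchanged. The final exchange of integrals is justified by (12) and the moments of $\mu$.

Conversely, order $r$ for the test function $|x|^{2n}$ gives (13). Then (10) holds for every $\psi\in\mathcal C_P^\infty$, and (7) follows as in Proposition 3.3. $\square$

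**Remark 4.4.** Finite moments for each fixed $h$ cannot replace (13). For $dX=-X\,dt+dW$ on $\mathbb R$, with $0<h<1$ and standard Gaussian $\xi_n$, consider

$$X_{n+1}=\begin{cases}(1-h)X_n+\sqrt h\,\xi_n,&X_n<1/h,\\ (1-h)X_n+1,&X_n\ge1/h.\end{cases}$$

For $X_0=x<1/h$ this is an Euler–Maruyama step. For $x\ge1/h$ we have $1/h\le X_1\le x$, so the remainder in (6), formed with the Euler–Maruyama operators, is at most $C(1+|x|^s)\le C(1+|x|^s)(hx)^{l+2}$. Hence Assumption 4.2 holds. So do the increment bounds of [1, Assumption 4.1], because $|X_1-x|\le hx$ for $x\ge1/h$.

The Gaussian autoregression in the first line reaches $[1/h,\infty)$ almost surely, after which $X_n\to1/h$. The method is therefore ergodic with $\mu^h=\delta_{1/h}$, and $e(x^2,h)=h^{-2}-\frac12$. The moment hypothesis behind [1, Thm. 4.9] must thus be read as uniform in $h$. With that reading, the result is contained in Theorem 4.3.

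## 5 An illustrative example: the linear case

Apply the Euler–Maruyama method to $dX=-\gamma X\,dt+\sigma\,dW$ with $0<\gamma h<2$, and take $\phi(x)=x^2$. Then $\psi=x^2/(2\gamma)$ up to an additive constant. From $P_hx^2=(1-\gamma h)^2x^2+\sigma^2h$ we find $A_1\psi=\frac\gamma2\phi$, and the expansion of $P_h\psi$ stops there. Since $\mu(\phi)=\sigma^2/(2\gamma)$, identity (11) with $r=1$ reads, without remainder,

$$e(\phi,h)=\frac{\sigma^2h}{4}+\frac{\gamma h}{2}\,e(\phi,h).$$

Solving for $e(\phi,h)$ gives $\mu^h(\phi)=\sigma^2/\big(2\gamma(1-\gamma h/2)\big)$, in agreement with [1, Sect. 5.1].

## 6 Conclusion

On the torus and under the hypotheses of [1], the order conditions and the leading error term follow from the single identity (11). The same proof works in $\mathbb R^d$ under Assumptions 4.1 and 4.2 and the necessary moment bound (13). The argument concerns the stationary error only. It does not address the convergence of the law of $X_n$ at finite times, about which backward error analysis [4] gives further information.
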